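\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Rad}{\mathfrak{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Robust Phase Retrieval beyond Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing methods for phase retrieval with heavy-tailed noise and an $\varepsilon$ fraction of corrupted covariates and responses assume Gaussian covariates and incur an error of order $\sqrt\varepsilon$. We give a polynomial-time method for covariates with an unknown isotropic law, $k>2$ bounded moments and non-degenerate quadratic forms. The coordinates may be dependent, and we prove that every isotropic log-concave law qualifies. The noise may have any distribution independent of the covariates. From a single sample of size $m\gtrsim n$ in dimension $n$, the method attains a relative error of order $\sqrt{n/m}+\varepsilon^{1-1/k}$, divided by the signal-to-noise ratio. Statistical query lower bounds indicate that, with subquadratically many samples, the exponent $1-1/k$ cannot be improved and isotropy cannot be dropped.
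\end{abstract}

\section{Introduction}

Algorithmic robust statistics provides efficient estimators that withstand heavy tails and adversarial contamination together \cite{DK23}. For mean estimation and linear regression, these estimators need little from the data distribution. Isotropy and $k$ bounded moments lead to an error of order $\varepsilon^{1-1/k}$ when an $\varepsilon$ fraction of the sample is replaced \cite{DKP20,PJL20}.

Less is known about phase retrieval, where a signal $x^*\in\R^n$ is observed through responses $y=(a^\top x^*)^2+z$. Buna and Rebeschini \cite{BR25} studied this model with $a\sim\mathcal N(0,I_n)$, noise of variance $\sigma^2$, and contamination of both $a$ and $y$. Their main result (Theorem 3.3 there) concerns robust gradient descent started near $\pm x^*$ and given $T$ fresh batches of size $\widetilde m$. With probability $1-T\delta$, it reaches a relative error of order
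\begin{equation}\label{eq:old}
e^{-cT}+\frac{\sigma}{\|x^*\|^2}\left(\sqrt{\frac{n\log n+\log(1/\delta)}{\widetilde m}}+\sqrt\varepsilon\right).
\end{equation}
Their initialisation either requires $\varepsilon=O(1/n)$ or is not known to be efficient. Das and Batra \cite{DB26} obtained polynomial time at constant contamination, and Das, Chatterjee and Batra \cite{DCB26} obtained nearly linear time. Both works keep Gaussian covariates, four moments of the noise, fresh batches and the $\sqrt\varepsilon$ error.

All three methods follow the Wirtinger Flow template \cite{CLS15}, whose spectral initialisation relies on Gaussian moment identities. For other covariates, $x^*$ need not be a leading eigenvector of $\E[yaa^\top]$ or $\mathrm{Cov}(ya)$, and under heavy tails these matrices need not exist. The guarantees we know for non-Gaussian covariates do not allow the covariates to be corrupted (see Section \ref{app:related}).

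\subsection{Our contributions}

Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
e^{-cT}+\frac{\bar\sigma}{\|x^*\|^2}\left(\sqrt{\frac{n+\log(1/\delta)}{m}}+L_k\,\varepsilon^{1-1/k}\right).
\end{equation}
Here $2m$ is the total sample size, the confidence is $1-\delta$, and $L_k$ bounds the $L^k$ norms of the one-dimensional marginals of $a$. The scale $\bar\sigma\le2\sigma$ is the median distance between two independent copies of the noise. It is always finite, and the learner does not need to know it. The method runs in polynomial time, initialisation included.

The main gain is that the law of the covariates may be unknown, heavy-tailed and have dependent coordinates (Proposition \ref{prop:examples}). Even for Gaussian covariates, \eqref{eq:new} removes the factor $\log n$, the fresh batches and all noise moments, and it improves $\sqrt\varepsilon$ to $\varepsilon\sqrt{\log(1/\varepsilon)}$. Theorem \ref{thm:sq} gives statistical query lower bounds that match the dependence on $\varepsilon$ over our class of covariates.

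\begin{table}[h]\centering\small
\caption{Guarantees with contamination in both $a$ and $y$, at constant signal-to-noise ratio. The sample size is for constant accuracy. The last column is the error caused by contamination.}
\medskip
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
Method & Covariates & Noise moments & $\varepsilon$ & Samples & Time & Error\\\hline\hline
\cite{BR25}, mean init. & Gaussian & 2 & $\propto1/n$ & $n^2\log n$ & polynomial & $\sqrt\varepsilon$\\
\cite{BR25}, cov.\ init. & Gaussian & 4 & $\propto1$ & $n\log n$ & exponential & $\sqrt\varepsilon$\\
\cite{DB26} & Gaussian & 4 & $\propto1$ & $\widetilde O(n)$ & polynomial & $\sqrt\varepsilon$\\
\cite{DCB26} & Gaussian & 4 & $\propto1$ & $\widetilde O(n)$ & nearly linear & $\sqrt\varepsilon$\\\hline
\textbf{Thm.\ \ref{thm:main}} & (A1)--(A3) & none & $\propto1$ & $n$ & polynomial & $\varepsilon^{1-1/k}$\\
 & log-concave & none & $\propto1$ & $n$ & polynomial & $\varepsilon\log(1/\varepsilon)$\\
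 & Gaussian & none & $\propto1$ & $n$ & polynomial & $\varepsilon\sqrt{\log(1/\varepsilon)}$\\\hline
\end{tabular}
\end{table}

As in the linear regression method of Pensia, Jog and Loh \cite{PJL20}, we filter the covariates once and then use a Lipschitz loss on differences of observations. In phase retrieval this plan meets three obstacles.
\begin{itemize}
\item \emph{Initialisation.} We replace the spectral step by an $\ell_1$ version of PhaseLift \cite{CSV13,CL14}. Its error has bounded effective rank, so a filter acting on the $n$-dimensional covariates is enough to protect a program in $n^2$ variables.
\item \emph{Uniformity under heavy tails.} We need to control truncated quadratic forms over all positive semi-definite matrices of unit trace, using $O(n)$ samples. We compare them with Gaussian averages of functions of linear forms (Lemma \ref{lem:trunc}).
\item \emph{Unknown curvature.} For arbitrary noise, the risk may be sharp, quadratic or anything in between. We show that the angle between the population direction and $x-x^*$ stays bounded away from $\pi/2$ in every case (Lemma \ref{lem:geometry}). Normalised steps then converge linearly.
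\end{itemize}

\subsection{Notation and organisation of the paper}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\op$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. We set $\langle A,B\rangle=\tr(A^\top B)$, $\sgn(0)=0$ and $X^*=x^*(x^*)^\top$. A prime on a random variable denotes an independent copy. Unless stated otherwise, positive constants $c,C$ depend only on the parameters $\ell,L_\ell,\kappa$ of Section \ref{sec:model}. Numbered constants keep their values, while unnumbered ones may change.

Section \ref{sec:setting} gives the model and the key lemmas. Section \ref{sec:main} gives the algorithms and theorems, and Section \ref{sec:conclusion} concludes. The Supplementary Material contains further related work and all proofs.

\section{Setting and main ideas}\label{sec:setting}

\subsection{Robust phase retrieval}\label{sec:model}

A clean sample consists of $2m$ independent copies of $(a,y)$, where
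\[
y=(a^\top x^*)^2+z
\]
and $z$ is any real random variable independent of $a$. An adversary sees the whole sample and replaces at most $2\varepsilon m$ observations.\footnote{If the adversary may also reorder the sample, the learner first applies a uniformly random permutation.} The error of an estimate $x$ is $\dist(x,x^*)=\min\{\|x-x^*\|,\|x+x^*\|\}$.

Fix $k>2$ and put $\ell=\min\{k,4\}$. We assume the following.
\begin{itemize}
\item[(A1)] $\E[aa^\top]=I_n$.
\item[(A2)] $(\E|v^\top a|^q)^{1/q}\le L_q$ for all unit vectors $v$ and $q\in\{\ell,k\}$.
\item[(A3)] $\E|a^\top Ha-a'^\top Ha'|\ge\kappa\|H\|_*$ for all symmetric $H$ with $\|H\|_*\le4\|H\|_\op$.
\end{itemize}
By (A1), $L_q\ge1$ and $\kappa\le2$. The learner knows $\varepsilon,k,L_\ell,L_k$ and $\kappa>0$, and nothing else about the laws of $a$ and $z$.

\begin{proposition}\label{prop:examples}
The following covariates satisfy the assumptions in every dimension.
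\begin{enumerate}
\item Every centred isotropic log-concave vector, with $L_q=O(q)$ and a universal $\kappa$.
\item Every vector $a=b+\xi G$ obeying (A1) and (A2), where $G\sim\mathcal N(0,I_n)$ is independent of $(b,\xi)\in\R^n\times\R$ and $\E\xi^2>0$. Here $\kappa$ is a universal multiple of $\E\xi^2$.
\item Every vector with independent centred coordinates such that $\E a_i^2=1$, $\E|a_i|^k\le K^k$ and $\E|a_i^2-1|\ge b_0>0$. Here $L_q\le2\sqrt qK$, and $\kappa$ depends only on $\ell,K,b_0$.
\end{enumerate}
\end{proposition}

The second family contains normalised multivariate Student laws with more than $k$ degrees of freedom. It also contains Gaussian smoothings of arbitrary laws obeying (A1) and (A2).

Some condition like (A3) is needed, since Rademacher covariates cannot distinguish two standard basis vectors. The condition $k>2$ is needed too. If $a=\xi G$, with $\xi^2=2/\varepsilon$ with probability $\varepsilon/2$ and $\xi=0$ otherwise, then (A1) and (A3) hold, but the adversary can erase every informative observation of a large sample.

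Our bounds involve the quantities
\[
\beta=\frac{n+\log(4/\delta)}m,\qquad\theta=\max\{\varepsilon,\beta\},\qquad
\gamma_1=L_k^2\varepsilon^{1-2/k}+\beta^{1-2/\ell},\qquad\gamma_2=L_k\varepsilon^{1-1/k}+\sqrt\beta,
\]
where $\delta\in(0,1)$. We assume throughout that $\gamma_1\le1$, which implies $\gamma_2\le\gamma_1$. We also fix
\[
p_0=\Bigl(\frac{\kappa}{4L_\ell^2}\Bigr)^{\ell/(\ell-2)},\qquad R=\sqrt{8/p_0},\qquad\nu=\frac{\max\{3-k,0\}}{2k-4}.
\]
Note that $\nu=0$ for $k\ge3$.

\subsection{Unknown noise}

Following \cite{PJL20,BR25}, we subtract observations in pairs. For $j\le m$, write $(a_j',y_j')=(a_{m+j},y_{m+j})$ and
\[
A_j=a_ja_j^\top-a_j'a_j'^\top,\qquad S_j=a_ja_j^\top+a_j'a_j'^\top,\qquad\upsilon_j=y_j-y_j'=\langle A_j,X^*\rangle+\zeta_j.
\]
The noise $\zeta_j=z_j-z_j'$ is symmetric. We drop the index for a generic clean pair. The same quantities computed from the corrupted sample are denoted by $\tilde A_j,\tilde S_j,\tilde\upsilon_j$. They agree with the clean ones outside a set $\mathcal O$ of at most $2\theta m$ indices.

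The noise enters our bounds only through
\[
F(s)=\PP(|\zeta|\le s),\qquad Q(p)=\min\{s\ge0:F(s)\ge p\},\qquad\bar\sigma=Q(1/2),\qquad\mu=F(\|x^*\|^2).
\]
If $z$ has variance $\sigma^2$, Chebyshev's inequality gives $\bar\sigma\le2\sigma$. The number $\mu$ acts as a signal-to-noise ratio capped at one. The next lemma is a weak form of an inequality of Alon and Yuster \cite{AY95}. It takes the place of any assumption on the density of the noise.

\begin{lemma}\label{lem:noise}
For $s\ge0$ and $t>0$, we have $F(s)\le(3+2s/t)F(t)$. Hence $F(t)\ge tF(s)/(5s)$ for $0<t\le s$, and $Q(p)\le5ps/F(s)$ for $0<p\le F(s)$. In particular,
\[
Q(p)\le10p\,\bar\sigma\quad\text{for }p\le1/2,\qquad\mu\ge\tfrac1{10}\min\{1,\|x^*\|^2/\bar\sigma\}\quad\text{for }x^*\ne0.
\]
\end{lemma}

\subsection{Covariate filtering}

We choose weights by a standard semi-definite program (see, for example, \cite{CDG19}):
\begin{equation}\label{eq:filter}
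w\in\arg\min\Bigl\{\Bigl\|\frac1m\sum_{j=1}^mw_j\tilde S_j\Bigr\|_\op:\ w\in[0,1]^m,\ \sum_{j=1}^m(1-w_j)\le27\theta m\Bigr\}.
\end{equation}
After weighting, no small set of observations is influential in any direction.

\begin{lemma}\label{lem:filter}
There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which
$\|m^{-1}\sum_{j\in J}w_j\tilde S_j\|_\op\le C\gamma_1$ for every $J$ with $|J|\le52\theta m$.
\end{lemma}

\subsection{Convex initialisation}

For symmetric matrices $X$ and $H$, define
\[
\widehat{\mathcal L}(X)=\frac1m\sum_{j=1}^mw_j\,|\langle\tilde A_j,X\rangle-\tilde\upsilon_j|,\qquad
\mathcal L(H)=\E\int_0^{|\langle A,H\rangle|}F(s)\,ds.
\]
The second quantity is the population excess risk at $X^*+H$.

\begin{lemma}\label{lem:loss}
Fix $r>0$. On $\mathcal E$, outside an event of probability at most $\delta/4$,
\[
\widehat{\mathcal L}(X^*+H)-\widehat{\mathcal L}(X^*)\ge\mathcal L(H)-C_0\gamma_1r\qquad\text{for all symmetric $H$ with }\|H\|_*=r.
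\]
\end{lemma}

A trace penalty of order $\gamma_1$ will absorb the last term and confine the error to the matrices covered by (A3).

\subsection{Local geometry and robust gradient descent}

The convex program has accuracy $\gamma_1$. To reach $\gamma_2$, we descend along the absolute loss while ignoring pairs that are large in the direction of the current iterate. For $x\ne0$ and $u=x/\|x\|$, let
\begin{align}
g(x)&=\frac1m\sum_{j=1}^mw_j\one\{u^\top\tilde S_ju\le R^2\}\,\sgn(x^\top\tilde A_jx-\tilde\upsilon_j)\,\tilde A_ju,\label{eq:grad}\\
\bar g(x)&=\E\bigl[\one\{u^\top Su\le R^2\}\,\sgn(x^\top Ax-\upsilon)\,Au\bigr].\nonumber
\end{align}

\begin{lemma}\label{lem:geometry}
There is $c_1\in(0,1/2]$ such that, if $h=x-x^*$ satisfies $0<\|h\|\le c_1\mu^\nu\|x^*\|$, then
\[
\|\bar g(x)\|\le C\,F(\|h\|\|x^*\|),\qquad h^\top\bar g(x)\ge c\,\|h\|\,F(\|h\|\|x^*\|).
\]
\end{lemma}

\begin{lemma}\label{lem:grad}
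On $\mathcal E$, outside an event of probability at most $\delta/4$, we have $\sup_{x\ne0}\|g(x)-\bar g(x)\|\le C\gamma_2$.
\end{lemma}

Because this bound is uniform in $x$, one sample and one set of weights serve the initialisation and all iterations.

\section{Main results}\label{sec:main}

We first state the initialisation, then the iterative scheme, and then their combined guarantee.

\medskip\hrule\smallskip
\noindent\textbf{Procedure 1:} Convex initialisation for robust phase retrieval
\smallskip\hrule\smallskip
\noindent\textbf{Inputs:} the corrupted sample, $\varepsilon$, $\delta$, a penalty $\lambda>0$. \quad\textbf{Output:} $w$ and $x_0$.
\begin{enumerate}
\item Form $(\tilde A_j,\tilde S_j,\tilde\upsilon_j)_{j\le m}$ and compute $w$ from \eqref{eq:filter}.
\item Compute $\widehat X\in\arg\min_{X\succeq0}\ \widehat{\mathcal L}(X)+\lambda\tr X$.
\item Let $x_0$ be a leading eigenvector of $\widehat X$, scaled so that $\|x_0\|^2=\|\widehat X\|_\op$.
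\end{enumerate}
\hrule\medskip

\begin{theorem}[Initialisation]\label{thm:init}
Assume (A1)--(A3). There are constants $C_1,C_2$ such that the following holds for every $x^*\in\R^n$ and $C_1\gamma_1\le\lambda\le1/(2C_2)$. Let $r_0=(4/\kappa)Q(C_2\lambda)$, which is at most $C\bar\sigma\lambda$. On $\mathcal E$, outside an event of probability at most $\delta/4$,
\[
\|\widehat X-X^*\|_*\le r_0,\qquad\dist(x_0,x^*)\le\min\Bigl\{\frac{2r_0}{\|x^*\|},\sqrt{2r_0}\Bigr\}.
\]
\end{theorem}

\begin{remark}[Signal-to-noise ratio]\label{rem:snr}
With $\lambda=C_1\gamma_1$, the relative error is a small constant once $\|x^*\|^2/\bar\sigma\ge C\gamma_1$. For large $m/n$, this reads $\|x^*\|^2/\bar\sigma\ge CL_k^2\varepsilon^{1-2/k}$. The penalty depends on neither the signal nor the noise.
\end{remark}

The next algorithm uses a constant $c_2\in(0,1/2]$, which is fixed in the proof of Theorem \ref{thm:descent}.

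\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2:} Normalised gradient descent for robust phase retrieval
\smallskip\hrule\smallskip
\noindent\textbf{Inputs:} the same sample, $w$, $x_0$, a radius $\rho>0$, $T\in\mathbb N$. \quad\textbf{Output:} $x_T$.
\begin{enumerate}
\item For $t=0,\dots,T-1$, compute $g_t=g(x_t)$ from \eqref{eq:grad} and set
\[
d_t=\rho\|x_0\|(1-c_2^2/4)^t,\qquad x_{t+1}=x_t-\frac{c_2d_t}2\,\frac{g_t}{\|g_t\|}.
\]
If $x_t=0$ or $g_t=0$, set $x_{t+1}=x_t$ instead.
\item Return $x_T$.
\end{enumerate}
\hrule\medskip

\begin{theorem}[Iterative scheme]\label{thm:descent}
Assume (A1)--(A3). There are constants $c_3,C_3$ such that the following holds if $x^*\ne0$, $\gamma_2\le c_3\mu^{1+\nu}$ and $\rho\le c_1\mu^\nu/3$. Whenever the bound of Lemma \ref{lem:grad} holds, every $x_0$ with $\dist(x_0,x^*)\le\rho\|x^*\|/2$ and every $T$ give
\[
\frac{\dist(x_T,x^*)}{\|x^*\|}\le e^{-c_2^2T/4}+\frac{Q(C_3\gamma_2)}{\|x^*\|^2}.
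\]
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Assume (A1)--(A3), let $x^*\ne0$, and let $z$ be any noise independent of $a$. There is a constant $c_4$ such that the following holds if
\begin{equation}\label{eq:cond}
L_k^2\,\varepsilon^{1-2/k}+\Bigl(\frac{n+\log(4/\delta)}m\Bigr)^{1-2/\ell}\le c_4\,\mu^{1+\nu}.
\end{equation}
Run Procedure 1 with $\lambda=C_1\gamma_1$, followed by Algorithm 2 with $\rho=(c_1/3)\gamma_1^{\nu/(1+\nu)}$. With probability at least $1-\delta$, for all $T$,
\begin{align*}
\frac{\dist(x_T,x^*)}{\|x^*\|}&\le e^{-cT}+\frac{Q(C_3\gamma_2)}{\|x^*\|^2}\\
&\le e^{-cT}+C\frac{\bar\sigma}{\|x^*\|^2}\left(\sqrt{\frac{n+\log(4/\delta)}m}+L_k\,\varepsilon^{1-1/k}\right).
\end{align*}
\end{theorem}

\begin{remark}[Sample size and contamination level]
Suppose that the signal-to-noise ratio is constant, as in \cite{BR25}. Then \eqref{eq:cond} asks for $m\ge C(n+\log(1/\delta))$ and a small constant $\varepsilon$.

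For $k\ge4$ the constants do not depend on $k$, so we may take $k=\max\{4,\log(1/\varepsilon)\}$. The contamination term becomes $\varepsilon\log(1/\varepsilon)$ for log-concave covariates and $\varepsilon\sqrt{\log(1/\varepsilon)}$ for Gaussian ones. In the Gaussian case, \eqref{eq:cond} follows from $\varepsilon\log(1/\varepsilon)+\sqrt\beta\le c\min\{1,\|x^*\|^2/\bar\sigma\}$ and $\varepsilon<1/2$. By comparison, \eqref{eq:old} needs $\sqrt\varepsilon\lesssim\|x^*\|^2/\sigma$.
\end{remark}

\begin{remark}[Statistical error]
The term $\bar\sigma\sqrt{n/m}$ is minimax optimal already for Gaussian covariates and Gaussian noise; see \cite{LRZ27}. The quantile form of the bound can be much smaller. For example, if $\PP(z=z')\ge C_3\gamma_2$, then the iterates converge exactly to $\pm x^*$.
\end{remark}

\begin{remark}[Computational complexity]
Procedure 1 solves two semi-definite programs of polynomial size, and approximate solutions suffice. An additive error $\gamma_1$ in \eqref{eq:filter} changes only constants. An additive error $e$ in Step 2 increases $r_0$ by at most $4e/\lambda$. Each iteration of Algorithm 2 takes $O(mn)$ operations.
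\end{remark}

We turn to lower bounds. A statistical query (SQ) algorithm accesses a law $P$ by submitting functions $f$ with values in $[-1,1]$, and receives $\E_Pf$ up to an adversarial error called the tolerance. Here $P$ is any law within total variation distance $\varepsilon$ of the law of $(a,y)$. A tolerance $\mathsf t$ is the accuracy obtained from about $\mathsf t^{-2}$ samples.

\begin{theorem}[Lower bounds]\label{thm:sq}
Fix $k>2$, $\varepsilon\in(0,1/2)$, $b\in(0,1/3)$ and $s_0>0$, and let $z$ be standard Laplace. Consider any SQ algorithm that makes at most $\exp(n^b)$ queries of tolerance $n^{-1+3b}$ and outputs $\hat x$. In each case below, for all large $n$, there is an instance on which the stated bound holds with probability at least $2/3$. The constant $c$ is universal.
\begin{enumerate}
\item (Error rate.) The covariates obey (A1)--(A3) with parameters depending only on $k$, $s_0^2\ge\varepsilon^{1-1/k}$, and $s_0\le\|x^*\|\le2s_0$. Then $\dist(\hat x,x^*)\ge c\,\varepsilon^{1-1/k}/\|x^*\|$.
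\item (Signal strength.) The covariates are as in case 1, and $\|x^*\|^2=s_0^2\le c\,\varepsilon^{1-2/k}$. Then $\dist(\hat x,x^*)\ge\|x^*\|/2$.
\item (Isotropy.) The covariates are centred and log-concave, with unknown covariance between $I_n/3$ and $I_n$, and $\|x^*\|=s_0$. Then $\dist(\hat x,x^*)\ge\|x^*\|/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Case 1 matches Theorem \ref{thm:main}, and case 2 matches Remark \ref{rem:snr}. These bounds concern SQ algorithms at an accuracy corresponding to $n^{2-6b}$ samples, and the worst case over the class of covariates. They are not information-theoretic, and they say nothing about Gaussian covariates alone.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Phase retrieval with corrupted covariates and responses can be solved in polynomial time from $O(n)$ samples, without Gaussian covariates and without moments of the noise. The resulting error has the optimal sampling term, and a contamination term that is optimal in the SQ sense over the class (A1)--(A3).

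Some questions remain. Our running time is polynomial, whereas \cite{DCB26} is nearly linear in the Gaussian case. We keep the independence of $z$ and $a$ assumed in \cite{BR25}, whereas \cite{DB26,DCB26} constrain only conditional moments. For $2<k<3$ and weak signals, we do not know whether the exponent $\nu$ in \eqref{eq:cond} is necessary. Finally, our constant $\kappa$ for log-concave laws comes from a compactness argument and is not explicit.

\newpage
\appendix
\begin{center}\LARGE Supplementary Material\end{center}

\section{Related work}\label{app:related}

\textbf{Robust phase retrieval.} The closest works are \cite{BR25,DB26,DCB26}. The last two also discuss work of Dong et al.\ on the noiseless Gaussian case. Absolute losses have been used against corrupted responses, in lifted form by Hand \cite{Han17} and in non-convex form by Duchi and Ruan \cite{DR19}. Li, Ruan and Zhang \cite{LRZ27} treat dense noise without moments, under a local regularity condition on its law. They use sub-Gaussian covariates for the local analysis and Gaussian ones for the initialisation, obtain the rate $\sqrt{n\log(m)/m}$, and allow contamination of the responses only.

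\textbf{Non-Gaussian covariates.} Small-ball conditions related to (A3) appear in \cite{EM14,KRT17}, and Eldar and Mendelson \cite{EM14} discuss log-concave covariates. Huang and Li \cite{HL26} prove stability of convex recovery from $O(n)$ measurements whose entries have slightly more than four moments. Differences of rank-one measurements were used in \cite{CCG15}. The covariates are uncorrupted in all these works.

\textbf{Techniques.} Our use of the minimax theorem to analyse the filter follows \cite{DKP20}. Lemma \ref{lem:trunc} combines Gaussian rounding \cite{DL22} with the PAC-Bayesian method \cite{CG17,OR24}. Normalised steps of geometrically decreasing length are classical \cite{Gof77}, and were applied to sharp phase retrieval objectives in \cite{DDMP18}. Theorem \ref{thm:sq} uses the hidden-direction method of \cite{DKS17}, in the conditional form of \cite{DKS19}.

\section{Missing proofs from Section \ref{sec:setting}}

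We use the tools (T1)--(T4) and the notation $\tau,\mathcal D,\Gamma_M,J(M)$ of Section \ref{app:tech}, which does not depend on the other proofs. We also use two elementary facts. First, for all vectors $u,v$,
\begin{equation}\label{eq:elem}
\|(uv^\top+vu^\top)/2\|_*=\|u\|\|v\|,\qquad|v^\top Au|\le(v^\top Sv)^{1/2}(u^\top Su)^{1/2}.
\end{equation}
The inequality also holds for $\tilde A_j,\tilde S_j$. Second,
\begin{equation}\label{eq:smallball}
\PP\bigl(|\langle A,H\rangle|\ge\kappa\|H\|_*/2\bigr)\ge p_0\qquad\text{whenever }\|H\|_*\le4\|H\|_\op.
\end{equation}
To see this, let $\|H\|_*=1$ and $Y=|\langle A,H\rangle|$. By Minkowski's inequality, $Y$ has $L^{\ell/2}$ norm at most $2L_\ell^2$. Then (A3) and H\"older's inequality give $\kappa/2\le\E[Y\one\{Y\ge\kappa/2\}]\le2L_\ell^2\,\PP(Y\ge\kappa/2)^{1-2/\ell}$.

\subsection{Proof of Proposition \ref{prop:examples}}

By Jensen's inequality, the left side of (A3) is at least $\E|a^\top Ha-\tr H|$.

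\medskip\noindent\textbf{Log-concave vectors.} Log-concavity is preserved by linear maps and weak limits, and it implies $L_q=O(q)$ \cite{Bor74}. Klartag \cite{Kla07} proved that $\|a\|^2/d\to1$ in probability as $d\to\infty$, uniformly over centred isotropic log-concave $a\in\R^d$. Since fourth moments are uniformly bounded, the supremum $\vartheta_d$ of $\E|\|a\|^2/d-1|$ over these vectors tends to zero. Also $\vartheta_d\le2$.

Let $b_1\ge b_2\ge\dots\ge0$ be a finitely supported sequence with $\sum_ib_i\le1$ and $b_1\le1/N$. Summation by parts, split at $d=\sqrt N$, gives
\begin{equation}\label{eq:tailsum}
\E\Bigl|\sum_ib_i(a_i^2-1)\Bigr|\le\sum_d(b_d-b_{d+1})\,d\,\vartheta_d\le\frac2{\sqrt N}+\sup_{d>\sqrt N}\vartheta_d=:e_N,
\end{equation}
and $e_N\to0$.

Suppose that no universal $\kappa$ exists. Then there are centred isotropic log-concave vectors $a^{(j)}$ and matrices $H_j$ with $\|H_j\|_*=1$, $\|H_j\|_\op\ge1/4$ and $\E|(a^{(j)})^\top H_ja^{(j)}-\tr H_j|\to0$. After a rotation, $H_j$ is diagonal with entries $h_i^{(j)}$ of non-increasing absolute value, so $|h^{(j)}_i|\le1/i$. Extend $h^{(j)}$ by zeros and $a^{(j)}$ by independent standard Gaussians.

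Along a subsequence, $h^{(j)}\to h$ coordinatewise, and $a^{(j)}$ converges in finite-dimensional distributions to a random sequence $a$. We have $\sum_i|h_i|\le1$ and $|h_1|\ge1/4$. The finite marginals of $a$ are log-concave. They are centred and isotropic by uniform integrability.

Apply \eqref{eq:tailsum} separately to the positive and negative entries $h_i^{(j)}$ with $i>N$, and let $j\to\infty$. Fatou's lemma gives $\E|\sum_{i\le N}h_i(a_i^2-1)|\le2e_N$. Letting $N\to\infty$, we obtain
\[
\sum_ih_ia_i^2=s:=\sum_ih_i\qquad\text{almost surely}.
\]

The sequence $V=(|h_i|^{1/2}a_i)_i$ lies in the Hilbert space $\ell^2(\mathbb N)$ almost surely. Let $p,p'$ belong to the support of its law and let $r>0$. Apply log-concavity to balls in the first $N$ coordinates, and let $N\to\infty$. This gives
\[
\PP\bigl(\|V-(p+p')/2\|\le r\bigr)^2\ge\PP(\|V-p\|\le r)\,\PP(\|V-p'\|\le r)>0.
\]
So the support is closed under taking midpoints. The continuous bilinear form $B(p,p')=\sum_i\sgn(h_i)p_ip_i'$ satisfies $B(p,p)=s$ on the support. Evaluating at midpoints shows that $B(p,p')=s$ for all $p,p'$ in the support. Hence $\sum_ih_ia_ia_i'$ is almost surely constant. But its variance is $\sum_ih_i^2\ge1/16$, a contradiction.

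\medskip\noindent\textbf{Vectors with a Gaussian component.} Let $v$ be a unit vector with $|v^\top Hv|=\|H\|_\op$, and put $N=v^\top G$. Conditionally on $a'$, $b$, $\xi$ and $G-Nv$, the variable $a^\top Ha-a'^\top Ha'$ is a quadratic polynomial in $N$ with leading coefficient $\xi^2v^\top Hv$. The $L^1$ distance from $N^2$ to the span of $1$ and $N$ is a universal constant $c>0$. So the left side of (A3) is at least $c\,\E[\xi^2]\|H\|_\op$.

\medskip\noindent\textbf{Independent coordinates.} The bound on $L_q$ follows from symmetrisation and the inequalities of Khintchine and Minkowski. Let $Y=a^\top Ha-\tr H$. Since $\E[Y\mid a_i]=H_{ii}(a_i^2-1)$, we have $b_0\max_i|H_{ii}|\le\E|Y|$. For a set $I$ of coordinates,
\[
Y-\E[Y\mid a_I]-\E[Y\mid a_{I^c}]=2a_I^\top H_{I,I^c}\,a_{I^c}.
\]
For any matrix $B$, the variable $\|Ba\|$ has $L^2$ norm $\|B\|_F$ and $L^\ell$ norm at most $L_\ell\|B\|_F$. H\"older's inequality therefore gives $\E\|Ba\|\ge c\|B\|_F$. Applying this to $a_I$ and then to $a_{I^c}$ yields $3\E|Y|\ge2c^2\|H_{I,I^c}\|_F$.

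For a uniformly random $I$, the mean of $\|H_{I,I^c}\|_F^2$ is $\frac14\sum_{i\ne j}H_{ij}^2$. Hence $\|H\|_\op\le\max_i|H_{ii}|+(\sum_{i\ne j}H_{ij}^2)^{1/2}\le C\,\E|Y|$, with $C$ depending only on $\ell,K,b_0$.\qed

\subsection{Proof of Lemma \ref{lem:noise}}

Let $p_i=\PP(it\le z<(i+1)t)$ for $i\in\mathbb Z$, so that $F(t)\ge\sum_ip_i^2$. If $|z-z'|\le s$, the difference $d$ between the indices of the intervals containing $z$ and $z'$ takes one of at most $3+2s/t$ values. Each value has probability $\sum_ip_ip_{i+d}\le\sum_ip_i^2$. This proves the first claim.

The second claim follows from $3+2s/t\le5s/t$ for $t\le s$. For the third, if $s>0$, then $t=5ps/F(s)$ satisfies $F(t)\ge p$ whether or not $t\le s$. The case $s=0$ is immediate. The final two claims follow by taking $s=\bar\sigma$.\qed

\subsection{Proof of Lemma \ref{lem:filter}}

Let $s_j(M)=\Gamma_M(a_j)+\Gamma_M(a_j')\in[0,2\tau]$. Define $\mathcal E$ as the event that, for all $M\in\mathcal D$,
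\begin{equation}\label{eq:E}
|J(M)|\le25\theta m,\qquad\Bigl|\frac1m\sum_js_j(M)-2\tr M\Bigr|\le C\gamma_1.
\end{equation}
By (A1), \eqref{eq:tau} and \eqref{eq:tails}, $|\E s_j(M)-2\tr M|\le2\tau\theta\le C\gamma_1$. Lemma \ref{lem:trunc} and (T3) thus give $\PP(\mathcal E)\ge1-\delta/2$.

Work on $\mathcal E$. For $M\in\mathcal D$, the indicator of the complement of $\mathcal O\cup J(M)$ is feasible in \eqref{eq:filter}. On this complement, $\langle\tilde S_j,M\rangle=s_j(M)$. The minimax theorem for bilinear functions on compact convex sets now shows that the value of \eqref{eq:filter} is
\[
\max_{M\in\mathcal D}\ \min_w\ \frac1m\sum_jw_j\langle\tilde S_j,M\rangle\le2+C\gamma_1.
\]
Let $w$ be the minimiser, let $|J|\le52\theta m$, and let $M\in\mathcal D$ have trace one. Then
\[
\frac1m\sum_{j\notin J}w_j\langle\tilde S_j,M\rangle\ge\frac1m\sum_{j\notin J\cup\mathcal O}w_js_j(M)\ge2-C\gamma_1-2\tau(54+27)\theta.
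\]
Subtracting the two displays and using $\tau\theta\le C\gamma_1$ proves the lemma.\qed

\medskip
The next two proofs use a deterministic inequality. Suppose that $|\bar f_j|\le B$ for all $j$, and that $\tilde f_j=\bar f_j$ outside a set $J$ with $|J|\le52\theta m$. Since $\sum_j(1-w_j)\le27\theta m$,
\begin{equation}\label{eq:transfer}
\Bigl|\frac1m\sum_jw_j\tilde f_j-\frac1m\sum_j\bar f_j\Bigr|\le\frac1m\sum_{j\in J}w_j|\tilde f_j|+79B\theta.
\end{equation}
We also write $\Psi(t)=\E\sgn(t-\zeta)$. By symmetry of $\zeta$, the function $\Psi$ is odd, and
\begin{equation}\label{eq:psi}
\Psi(t)=\PP(|\zeta|<t)+\tfrac12\PP(|\zeta|=t)\in[F(t)/2,\,F(t)]\qquad\text{for }t>0.
\end{equation}

\subsection{Proof of Lemma \ref{lem:loss}}

Split $H=r(M_+-M_-)$ into its positive and negative parts, so that $M_\pm\in\mathcal D$ and $\tr(M_++M_-)=1$. Put
\[
D=\Gamma_{M_+}(a)-\Gamma_{M_-}(a)-\Gamma_{M_+}(a')+\Gamma_{M_-}(a'),\qquad
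f=\frac{|\langle A,H\rangle-\zeta|-|\zeta|}r,\qquad\bar f=\frac{|rD-\zeta|-|\zeta|}r.
\]
By \eqref{eq:psi}, $\E[|t-\zeta|-|\zeta|]=\int_0^t\Psi=\int_0^{|t|}F$. Hence $\E f=\mathcal L(H)/r$. By \eqref{eq:tails}, $\E|f-\bar f|\le4\tau\theta$.

Given $\zeta$, the variable $\bar f$ is a $1$-Lipschitz function of $D$, and $|\bar f|\le|D|\le2\tau$. By (T2), the class of all $\bar f$ has Rademacher complexity at most $4\Rad(\{\Gamma_M\})$. Also $\E\bar f^2\le16\sup_M\E\Gamma_M(a)^2$. Lemma \ref{lem:trunc} and (T3) show that, with probability at least $1-\delta/4$,
\[
\sup_{\|H\|_*=r}\Bigl|\frac1m\sum_j\bar f_j-\E\bar f\Bigr|\le C\gamma_1.
\]

Let $\tilde f_j=(|\langle\tilde A_j,X^*+H\rangle-\tilde\upsilon_j|-|\langle\tilde A_j,X^*\rangle-\tilde\upsilon_j|)/r$. It equals $\bar f_j$ outside $J=\mathcal O\cup J(M_+)\cup J(M_-)$, and $|J|\le52\theta m$ on $\mathcal E$. For every $j$, we have $|\tilde f_j|\le\langle\tilde S_j,M_++M_-\rangle$. By Lemma \ref{lem:filter}, the right side of \eqref{eq:transfer} is at most $C\gamma_1+158\tau\theta$. Adding the three errors and using $\tau\theta\le C\gamma_1$ proves the claim.\qed

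\subsection{Proof of Lemma \ref{lem:grad}}

For $x\ne0$, $u=x/\|x\|$ and a unit vector $v$, let
\[
f=\one\{u^\top Su\le R^2\}\,\sgn(x^\top Ax-\upsilon)\,v^\top Au,\qquad Z=(v^\top Sv)^{1/2}.
\]
Then $\E f=v^\top\bar g(x)$, and $|f|\le RZ$ by \eqref{eq:elem}. Let $\bar f$ be $f$ clipped to $[-B,B]$, where $B=R\sqrt{2\tau}\le C\beta^{-1/\ell}$. Applying \eqref{eq:tails} to $Z^2/2$ gives
\[
\E|f-\bar f|\le R(2\tau)^{-1/2}\,\E[Z^2\one\{Z^2>2\tau\}]\le B\theta.
\]

\noindent\textbf{The clean sample.} Fix $t>0$. The set $\{f>t\}$ is a Boolean combination of five polynomial inequalities of degree at most five, with the $2n+1$ parameters $(u,v,\|x\|^2)$. By (T4), these sets form a class of VC dimension $O(n)$. Each has probability at most $p(t)=\min\{1,(\sqrt2RL_\ell/t)^\ell\}$.

We have $\bar f=\int_0^B(\one\{f>t\}-\one\{-f>t\})\,dt$, and the class of functions $f$ is closed under negation. Thus (T4) gives
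\[
\Rad(\{\bar f\})\le C\int_0^B\Bigl(\sqrt{\beta p(t)\log\frac e{p(t)}}+\beta\log\frac e{p(t)}\Bigr)dt\le C\sqrt\beta+C\beta B\log(e+B)\le C\sqrt\beta.
\]
The last two steps use $\ell>2$. Since $\E\bar f^2\le2R^2$, (T3) gives $\sup_{x,v}|m^{-1}\sum_j\bar f_j-\E\bar f|\le C\sqrt\beta$ with probability at least $1-\delta/4$.

\medskip\noindent\textbf{The corrupted sample.} Let $\tilde f_j$ be $f$ evaluated at the $j$th observed pair, so that $v^\top g(x)=m^{-1}\sum_jw_j\tilde f_j$. We have $\tilde f_j=\bar f_j$ outside $J=\mathcal O\cup J(vv^\top)$. On $\mathcal E$, the Cauchy--Schwarz inequality and Lemma \ref{lem:filter} give
\[
\frac1m\sum_{j\in J}w_j|\tilde f_j|\le R\Bigl(\frac{|J|}m\Bigr)^{1/2}\Bigl(\frac1m\sum_{j\in J}w_j\,v^\top\tilde S_jv\Bigr)^{1/2}\le C\sqrt{\theta\gamma_1}.
\]
Also $B\theta\le C\sqrt{\theta\gamma_1}$ by \eqref{eq:tau}. With \eqref{eq:transfer}, we obtain $\sup_x\|g(x)-\bar g(x)\|\le C(\sqrt\beta+\sqrt{\theta\gamma_1})$.

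It remains to check that $\theta\gamma_1\le C\gamma_2^2$. If $\theta=\beta$, this follows from $\gamma_1\le1$. Otherwise $\beta\le\varepsilon$ and $\theta\gamma_1=L_k^2\varepsilon^{2-2/k}+\varepsilon\beta^{1-2/\ell}$. The last term is at most $\varepsilon^{2-2/k}$ if $k\le4$, and at most $\varepsilon^2+\beta$ if $k>4$.\qed

\subsection{Proof of Lemma \ref{lem:geometry}}

Dividing $x,x^*$ by $\|x^*\|$ and $z$ by $\|x^*\|^2$, we may assume that $\|x^*\|=1$. Let $r=\|h\|$, $v=h/r$, $u=x/\|x\|$ and $\Phi=F(r)$. For a unit vector $e$, put $Z_e=(e^\top Se)^{1/2}$, so that $\E Z_e^2=2$ and $\E Z_e^\ell\le C$. Write
\[
Z=Z_v,\qquad W=\one\{Z_u\le R\},\qquad D=v^\top Au,\qquad\Delta=x^\top Ax-\langle A,X^*\rangle=2r\|x\|D-r^2v^\top Av.
\]
We have $1/2\le\|x\|\le3/2$, $W|D|\le RZ$ and $|v^\top Av|\le Z^2$. Conditioning on the covariates gives $\bar g(x)=\E[W\Psi(\Delta)Au]$.

Let $b=\min\{1,(k-1)/2\}$. Then $1/2<b\le1$, $1+2b\le\ell$ and $\nu=(1-b)/(2b-1)$. Lemma \ref{lem:noise} gives $\Phi\ge r\mu/5$, and therefore
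\[
(r\Phi)^b\le5\Phi\,r^{2b-1}\mu^{b-1}\le5c_1^{2b-1}\Phi.
\]
Using Lemma \ref{lem:noise} again, together with $\min\{1,s\}\le s^b$, we get
\begin{equation}\label{eq:remainder}
F(7r^2Z^2)\le\min\{1,\,3\Phi+14r\Phi Z^2\}\le\Phi\,(3+70c_1^{2b-1}Z^{2b}).
\end{equation}

\noindent\textbf{The upper bound.} When $W=1$, we have $|\Delta|\le3rRZ+r^2Z^2$. So
\[
|\Psi(\Delta)|\le F(6rRZ)+F(2r^2Z^2)\le C\Phi(1+Z+Z^{2b}).
\]
For every unit vector $e$, H\"older's inequality gives $|e^\top\bar g(x)|\le C\Phi\,\E[Z_e(1+Z+Z^{2b})]\le C\Phi$.

\medskip\noindent\textbf{The lower bound.} We split $v^\top\bar g(x)=\E[W\Psi(\Delta)D]$ according to the event $\mathcal B=\{|D|\le2rZ^2\}$. On $\mathcal B$, we have $|\Delta|\le7r^2Z^2$ and $W|D|\le\min\{2rZ^2,RZ\}$. By \eqref{eq:remainder}, the contribution of $\mathcal B$ has absolute value at most
\[
\Phi\,\E\bigl[6rZ^2+70c_1^{2b-1}RZ^{1+2b}\bigr]\le C(c_1+c_1^{2b-1})\Phi,
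\]
where $C$ does not depend on $c_1$.

Outside $\mathcal B$, the variable $\Delta$ has the sign of $D$ and $|\Delta|\ge r|D|/2$, so the integrand is non-negative. Let $\mathcal G=\{|D|\ge\kappa/2,\ Z_u\le R,\ Z\le R\}$. Apply \eqref{eq:smallball} to $H=(uv^\top+vu^\top)/2$, which has rank at most two and nuclear norm one. With Markov's inequality, this gives $\PP(\mathcal G)\ge p_0-4/R^2=p_0/2$.

If $4c_1R^2<\kappa$, then $\mathcal G$ is disjoint from $\mathcal B$. On $\mathcal G$, \eqref{eq:psi} and Lemma \ref{lem:noise} give
\[
W\Psi(\Delta)D\ge\frac\kappa4F(\kappa r/4)\ge\frac{\kappa^2}{80}\Phi.
\]
For small enough $c_1$, we conclude that $v^\top\bar g(x)\ge p_0\kappa^2\Phi/320$.\qed

\section{Missing proofs from Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:init}}

\textbf{Recovering the matrix.} Take $C_1=4C_0$ and $C_2=7/(p_0\kappa)$. Fix $r>r_0$. Suppose that the bound of Lemma \ref{lem:loss} holds for this $r$, and that $\|\widehat X-X^*\|_*>r$. By convexity, the segment from $X^*$ to $\widehat X$ contains a matrix $X^*+H\succeq0$ with $\|H\|_*=r$ whose objective is at most that of $X^*$. Hence
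\begin{equation}\label{eq:basic}
\mathcal L(H)+\lambda\tr H\le C_0\gamma_1r\le\lambda r/2.
\end{equation}
The final bound leaves room for an optimisation error of $\lambda r/4$.

Since $\mathcal L(H)\ge0$, we get $\tr H\le r/2$. The negative eigenvalues of $H$ therefore have total absolute value $(r-\tr H)/2\ge r/4$. There is at most one of them, because $H$ is positive semi-definite on the orthogonal complement of $x^*$. Thus $\|H\|_*\le4\|H\|_\op$, and \eqref{eq:smallball} gives
\[
\mathcal L(H)\ge p_0\int_0^{\kappa r/2}F(s)\,ds\ge\frac{p_0\kappa r}4F(\kappa r/4)\ge\frac{p_0\kappa r}4\,C_2\lambda=\frac74\lambda r.
\]
But \eqref{eq:basic} and $\tr H\ge-r$ give $\mathcal L(H)\le3\lambda r/2$, a contradiction. So $\PP(\mathcal E\cap\{\|\widehat X-X^*\|_*>r\})\le\delta/4$ for every $r>r_0$. Letting $r\downarrow r_0$ proves the first claim.

\medskip\noindent\textbf{Recovering the vector.} By the Eckart--Young--Mirsky theorem, $x_0x_0^\top$ is a best approximation of $\widehat X$ in nuclear norm among matrices of rank at most one. With \eqref{eq:elem}, this gives
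\[
\|x_0-x^*\|\,\|x_0+x^*\|=\|x_0x_0^\top-X^*\|_*\le2r_0.
\]
The smaller factor on the left is $\dist(x_0,x^*)$, and the larger is at least $\|x^*\|$.\qed

\subsection{Proof of Theorem \ref{thm:descent}}

Replacing $x^*$ by $-x^*$ if needed, assume that $\dist(x_0,x^*)=\|x_0-x^*\|$. Put
\[
r_*=Q(C_3\gamma_2)/\|x^*\|,\qquad\bar r=c_1\mu^\nu\|x^*\|.
\]

\noindent\textbf{The descent direction.} Let $h=x-x^*$ satisfy $r_*<\|h\|\le\bar r$. Then $\Phi=F(\|h\|\|x^*\|)\ge C_3\gamma_2$. For large enough $C_3$, Lemmas \ref{lem:geometry} and \ref{lem:grad} give $h^\top g(x)\ge c\|h\|\Phi>0$ and $\|g(x)\|\le C\Phi$. So there is $c_2\in(0,1/2]$ with
\begin{equation}\label{eq:angle}
h^\top g(x)\ge c_2\|h\|\,\|g(x)\|>0.
\end{equation}
Choose $c_3$ so small that $C_3\gamma_2\le\mu/2$ and, by Lemma \ref{lem:noise}, $r_*\le5C_3\gamma_2\|x^*\|/\mu\le\bar r/3$. Since $\|x^*\|/2\le\|x_0\|\le2\|x^*\|$, we have $\|x_0-x^*\|\le d_0\le2\bar r/3$. In particular, $r_*+d_0\le\bar r$.

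\medskip\noindent\textbf{The induction.} We show that $r_t:=\|x_t-x^*\|\le r_*+d_t$ for all $t$. This holds for $t=0$. Assume it for $t$, and let $\eta_t=c_2d_t/2$ be the step length.

If $r_t\le r_*+d_t/2$, then $r_{t+1}\le r_t+\eta_t\le r_*+3d_t/4\le r_*+d_{t+1}$.

Otherwise $r_*<r_t\le\bar r$ and $\eta_t\le c_2r_t$. By \eqref{eq:angle},
\[
r_{t+1}^2\le r_t^2-2c_2\eta_tr_t+\eta_t^2\le r_t^2-c_2\eta_tr_t\le(r_t-c_2\eta_t/2)^2.
\]
Hence $r_{t+1}\le r_*+d_t-c_2^2d_t/4=r_*+d_{t+1}$. The theorem follows, since $d_T\le e^{-c_2^2T/4}\|x^*\|$.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Condition \eqref{eq:cond} says that $\gamma_1\le c_4\mu^{1+\nu}$. For small $c_4$, it gives $C_2\lambda\le\mu/2$, $\gamma_2\le c_3\mu^{1+\nu}$ and $\rho\le c_1\mu^\nu/3$. The event $\mathcal E$, the conclusion of Theorem \ref{thm:init} and the bound of Lemma \ref{lem:grad} hold together with probability at least $1-\delta$. In that case, Lemma \ref{lem:noise} gives
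\[
\frac{\dist(x_0,x^*)}{\|x^*\|}\le\frac{8Q(C_2\lambda)}{\kappa\|x^*\|^2}\le\frac{C\gamma_1}\mu\le C\,c_4^{1/(1+\nu)}\gamma_1^{\nu/(1+\nu)}\le\frac\rho2
\]
for small enough $c_4$. Theorem \ref{thm:descent} now gives the first bound. The second follows from $Q(C_3\gamma_2)\le10C_3\gamma_2\bar\sigma$.\qed

\subsection{Proof of Theorem \ref{thm:sq}}

For a unit vector $v\in\R^{n-1}$, consider the covariate and signal
\[
a=(a_1,\bar a),\qquad\bar a=tv+G,\qquad x_v^*=(s,\alpha v).
\]
Here $a_1$ is uniform on $[-\sqrt3,\sqrt3]$, $G$ is standard Gaussian on $v^\perp$, $t$ is a scalar variable, and the three are independent. Then $y=(sa_1+\alpha t)^2+z$. Write $Y=(a_1,y)$. In each case, we change the law of $(t,Y)$ by at most $\varepsilon$ in total variation, in a way that does not depend on $n$, so that the following holds.
\begin{itemize}
\item[$(\star)$] Given $Y$, the first three moments of $t$ are $0,1,0$. The conditional density of $t$ and its support are bounded uniformly in $Y$.
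\end{itemize}
The variable $G$ remains independent of $(t,Y)$. We denote the resulting law of $(\bar a,Y)$ by $P_v$.

\medskip\noindent\textbf{Cases 1 and 2.} Let $K=\varepsilon^{-1/k}$, and define $K_0>0$ by $(1-\varepsilon)K_0^2+\varepsilon K^2=3$. Then $2\le K_0^2\le6$. Let $t$ be uniform on $[-K_0,K_0]$ with probability $1-\varepsilon$, and uniform on $[-K,K]$ otherwise. It is symmetric, with $\E t^2=1$, $\E|t|^k\le6^{k/2}+1$ and $\E|t^2-1|\ge\frac34\PP(|t|\le\frac12)\ge1/20$. By Proposition \ref{prop:examples} and rotation invariance, (A1)--(A3) hold with parameters depending only on $k$.

Let $\E_1$ denote expectation under the first mixture component. Under this component, the density of $t$ given $Y$ is proportional to $\exp(-|y-(sa_1+\alpha t)^2|)$ on $[-K_0,K_0]$. It is within a factor $\exp(C(s\alpha+\alpha^2))$ of the uniform density, with $C$ universal. So, if $s\alpha+\alpha^2\le1$, the shifts $\Delta_i(Y)=\E_1[t^i\mid Y]-\E_1[t^i]$ satisfy
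\[
|\Delta_i(Y)|\le C(s\alpha+\alpha^2),\qquad i=1,2,3.
\]

Let $u_1,u_2,u_3$ be the polynomials of degree at most three with $\frac12\int_{-1}^1u_i(r)r^j\,dr=\one\{i=j\}$ for $0\le j\le3$. We replace the second mixture component as follows. Draw $Y$ from its law under the first component, and then draw $t\in[-K,K]$ with density
\[
\frac1{2K}\Bigl(1+\sum_{i=1}^3e_i(Y)\,u_i(t/K)\Bigr),\qquad e_i(Y)=-\frac{(1-\varepsilon)\Delta_i(Y)}{\varepsilon K^i}.
\]
This is a density provided that every $|e_i|$ is below a small universal constant. Both components now have the same $Y$-marginal, so their conditional weights are $1-\varepsilon$ and $\varepsilon$. The moment shifts cancel by the choice of $e_i$, and $(\star)$ follows.

In case 1, take $s=s_0$ and $\alpha=c'\varepsilon^{1-1/k}/s_0\le s_0$, for a small universal $c'$. Since $\varepsilon K=\varepsilon^{1-1/k}$ and $K\ge1$, we get $|e_i|\le Cc'$. In case 2, take $s=0$ and $\alpha=s_0$. The conditional density under the first component is even, so $e_1=e_3=0$. Moreover, $|e_2|\le Cs_0^2/\varepsilon^{1-2/k}\le Cc$.

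\medskip\noindent\textbf{Case 3.} Take $s=0$, $\alpha=s_0$, and $t$ uniform on $[-1,1]$. Then $a$ is log-concave, and its covariance has eigenvalues $1/3$ and $1$. With probability $\varepsilon$, keep $Y$ and redraw $t$ uniformly on $[-K(Y),K(Y)]$, where
\[
K(Y)^2=3\bigl(1-(1-\varepsilon)\E[t^2\mid Y]\bigr)/\varepsilon\in[3,\,3/\varepsilon].
\]
The new conditional law is even and has second moment one, so $(\star)$ holds.

\medskip\noindent\textbf{From $(\star)$ to the lower bound.} Under a reference law $P_0$, let $\bar a$ be standard Gaussian and independent of $Y$, with $Y$ distributed as under $P_v$. Then $dP_v/dP_0=1+\Lambda_v$, where
\[
\Lambda_v=\sum_{i\ge4}\lambda_i(Y)\,\mathrm{He}_i(v^\top\bar a)
\]
is an expansion in orthonormal Hermite polynomials. By $(\star)$, the terms of degree $1,2,3$ vanish, and $\chi^2=\sum_i\E\lambda_i(Y)^2$ is finite and independent of $n$. Therefore
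\[
|\E_{P_0}[\Lambda_v\Lambda_{v'}]|=\Bigl|\sum_{i\ge4}\E[\lambda_i(Y)^2](v^\top v')^i\Bigr|\le\chi^2(v^\top v')^4.
\]

Let $\iota=n^{-1/2+b}$. Random choice and a union bound give a set $\mathcal V$ of $\exp(\Omega(n^{2b}))$ unit vectors whose pairwise inner products are at most $\iota$ in absolute value. For large $n$, the tolerance $\mathsf t=n^{-1+3b}$ satisfies $\mathsf t^2\ge2\chi^2\iota^4$.

Suppose that a query $f$ has $\E_{P_v}f-\E_{P_0}f>\mathsf t$ for $N$ vectors $v\in\mathcal V$. Summing over them and applying the Cauchy--Schwarz inequality gives $N^2\mathsf t^2\le\chi^2(N+N^2\iota^4)$. So $N\le\iota^{-4}\le n^2$. The same holds for $-f$.

Let the oracle answer $\E_{P_0}f$ whenever this is within tolerance, and fix the internal randomness of the algorithm. For all but $2n^2\exp(n^b)=o(|\mathcal V|)$ vectors $v$, the algorithm receives the same answers and returns the same $\hat x$. For large $n$, distinct $v,v'\in\mathcal V$ satisfy $\dist(x_v^*,x_{v'}^*)\ge\alpha\sqrt{2-2\iota}>\alpha$. So $\hat x$ is within $\alpha/2$ of at most one signal. Averaging over the internal randomness, some $v$ has $\dist(\hat x,x_v^*)\ge\alpha/2$ with probability $1-o(1)$. This is the claimed bound in each case.\qed

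\section{Technical lemmas}\label{app:tech}

\subsection{Standard tools}

For a class $\mathcal F$ and i.i.d.\ observations $U_1,\dots,U_m$, let $\Rad(\mathcal F)=\E\sup_{f\in\mathcal F}m^{-1}\sum_j\xi_jf(U_j)$, where the $\xi_j$ are independent random signs. The constants in this subsection are universal.
\begin{itemize}
\item[(T1)] (Donsker--Varadhan inequality.) For probability measures $\pi,\pi_0$, we have $\int X\,d\pi\le\mathrm{KL}(\pi\|\pi_0)+\log\int e^X\,d\pi_0$.
\item[(T2)] (Contraction, in the form of \cite{MZ03}.) If $|\varphi_j(s)-\varphi_j(s')|\le|\psi_j(s)-\psi_j(s')|$ for all $j,s,s'$, then $\E\sup_s\sum_j\xi_j\varphi_j(s)\le\E\sup_s\sum_j\xi_j\psi_j(s)$.
\item[(T3)] (Talagrand's inequality \cite{Bou02} with symmetrisation.) If $|f|\le B$ and $\E f^2\le V$ on $\mathcal F$, then, with probability at least $1-\delta/4$,
\[
\sup_{f\in\mathcal F}\Bigl|\frac1m\sum_jf(U_j)-\E f\Bigr|\le C\bigl(\Rad(\mathcal F)+\sqrt{V\beta}+B\beta\bigr).
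\]
Here we have used $\log(8/\delta)\le m\beta$.
\item[(T4)] (VC classes.) Sets defined by a fixed Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$, with $N$ real parameters, form a class of VC dimension $O(N)$ \cite{GJ95}. If a class has VC dimension at most $d$ and its sets have probability at most $p\le1$, then its indicators satisfy
\[
\Rad\le C\Bigl(\sqrt{\frac{pd\log(e/p)}m}+\frac{d\log(e/p)}m\Bigr).
\]
This is \cite[Proposition 2.1]{GG01} combined with the standard covering bound for VC classes.
\end{itemize}

\subsection{Truncated quadratic forms}

Let $\tau=20\min_{q\in\{\ell,k\}}L_q^2\theta^{-2/q}$ and $\bar\tau=20L_\ell^2\beta^{-2/\ell}$. Then
\begin{equation}\label{eq:tau}
\tau\le\bar\tau,\qquad\tau\theta\le C\gamma_1.
\end{equation}
For the second bound, take $q=k$ if $\theta=\varepsilon$, and $q=\ell$ otherwise. Suppose that $Y\ge0$ has $L^{q/2}$ norm at most $L_q^2$ for both $q\in\{\ell,k\}$. Markov's inequality, with the minimising $q$, gives
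\begin{equation}\label{eq:tails}
\PP(Y>\tau/20)\le\theta,\qquad\E[Y\one\{Y>\tau\}]\le L_q^q\,\tau^{1-q/2}\le\tau\theta.
\end{equation}
Let $\mathcal D=\{M\succeq0:\tr M\le1\}$. By Minkowski's inequality, \eqref{eq:tails} applies to $a^\top Ma$ and to $\langle S,M\rangle/2$ for every $M\in\mathcal D$. In terms of the clean covariates, define
\[
\Gamma_M(a)=\min\{a^\top Ma,\tau\},\qquad J(M)=\bigl\{j\le m:\max\{a_j^\top Ma_j,\ a_j'^\top Ma_j'\}>\tau\bigr\}.
\]

\begin{lemma}\label{lem:trunc}
Assume (A1) and (A2).
\begin{enumerate}
\item With probability at least $1-\delta/4$, we have $|J(M)|\le25\theta m$ for all $M\in\mathcal D$.
\item With $V=\sup_{M\in\mathcal D}\E\Gamma_M(a)^2$, we have $\Rad(\{\Gamma_M:M\in\mathcal D\})+\sqrt{V\beta}+\tau\beta\le C\gamma_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $M\in\mathcal D$, let $\pi_M=\mathcal N(0,M+I_n/n)$. Then
\[
\mathrm{KL}(\pi_M\|\pi_0)=\tfrac12\bigl(n\tr M-\log\det(I_n+nM)\bigr)\le\frac n2,\qquad
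\int\|\omega\|^2d\pi_M\le2,\qquad\int\|\omega\|^\ell d\pi_M\le12.
\]

\noindent\textbf{Part 1.} Let $X(\omega)=\sum_{i=1}^{2m}\one\{(\omega^\top a_i)^2>\tau\|\omega\|^2/20\}$. By \eqref{eq:tails}, $\E e^{X(\omega)}\le(1+2\theta)^{2m}\le e^{4\theta m}$ for each $\omega$. Apply Markov's inequality to $\int e^Xd\pi_0$, and then (T1). With probability at least $1-\delta/4$,
\[
\int X\,d\pi_M\le\frac n2+4\theta m+\log(4/\delta)\le5\theta m\qquad\text{for all }M\in\mathcal D.
\]
Suppose that $a_i^\top Ma_i>\tau$. Under $\pi_M$, the event $(\omega^\top a_i)^2>\tau$ has probability at least $0.3$, and the event $\|\omega\|^2>20$ has probability at most $0.1$. So the index $i$ contributes at least $1/5$ to the integral. There are therefore at most $25\theta m$ such indices.

\medskip\noindent\textbf{Part 2.} Define
\[
\psi(t)=\tau\bigl(1-\cos(t\sqrt{2/\tau})\bigr),\qquad\phi(t)=\tau(1-e^{-t/\tau}).
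\]
Then $0\le\psi(t)\le\min\{t^2,2\tau\}$. The Gaussian characteristic function gives
\[
\int\psi(\omega^\top a)\,d\pi_M(\omega)=\phi\bigl(a^\top Ma+\|a\|^2/n\bigr).
\]
Let $s=1/(2\bar\tau)$ and $X(\omega)=s\sum_{j\le m}\xi_j\psi(\omega^\top a_j)-ms^2\,\E\psi(\omega^\top a)^2$. Since $\cosh t\le1+t^2$ for $|t|\le1$, we have $\E e^{X(\omega)}\le1$. By (T1) and Jensen's inequality, $\E\sup_M\int X\,d\pi_M\le n/2$. Moreover, $\E\psi(\omega^\top a)^2\le(2\bar\tau)^{2-\ell/2}L_\ell^\ell\|\omega\|^\ell$. It follows that
\[
\E\sup_{M\in\mathcal D}\frac1m\sum_j\xi_j\,\phi\bigl(a_j^\top Ma_j+\|a_j\|^2/n\bigr)\le\frac{n\bar\tau}m+C\bar\tau^{1-\ell/2}\le C\beta^{1-2/\ell}.
\]

The function $\phi$ is increasing, and $\phi'\ge e^{-2}$ on $[0,2\tau]$. So, if $\|a\|^2/n\le\tau$, all $M,M'\in\mathcal D$ satisfy
\[
|\Gamma_M(a)-\Gamma_{M'}(a)|\le e^2\bigl|\phi(a^\top Ma+\|a\|^2/n)-\phi(a^\top M'a+\|a\|^2/n)\bigr|.
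\]
By (T2), the class $\{\Gamma_M(a)\one\{\|a\|^2\le n\tau\}\}$ has Rademacher complexity at most $C\beta^{1-2/\ell}$. The remaining observations contribute at most $\tau\PP(\|a\|^2/n>\tau)\le\tau\theta$, by \eqref{eq:tails} with $M=I_n/n$.

Finally, $V\le\bar\tau^{2-\ell/2}L_\ell^\ell$, so $\sqrt{V\beta}+\tau\beta\le C\beta^{1-2/\ell}$. Together with \eqref{eq:tau}, this proves the claim.
\end{proof}

\end{document}
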